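# A short proof of oracle efficiency for spline-backfitted spline smoothing on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Song and Yang (2010) bounds the uniform distance between the spline-backfitted spline estimator of an additive autoregression component and its oracle counterpart by $O_p(n^{-2/5}/\log n)$. We derive this bound, for the same numbers of knots, from one identity and one fourth moment estimate. We assume stationarity, geometric strong mixing, Lipschitz components, a design density continuous and positive on the unit cube, and a bounded conditional error moment of some order above two. For predictors with values in the cube, this is the original theorem under weaker hypotheses. For other predictors we show that the statement as printed fails, and we prove the bound when observations outside the cube are discarded at every step.

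*AMS subject classifications:* primary 62G08; secondary 62G20, 62M10.

*Keywords:* Additive model; B spline; Mixing; Oracle efficiency; Riesz representer.

## 1. Introduction

Additivity allows a regression function of many variables to be estimated at a univariate rate, see Stone [17]. Its time series form, studied by Chen and Tsay [2], is the nonlinear additive autoregression model

$$Y_i=m(\mathbf X_i)+\varepsilon_i,\qquad m(\mathbf x)=c+\sum_{\gamma=1}^d m_\gamma(x_\gamma),\qquad 1\le i\le n. \tag{1}$$

Here $d$ is fixed, $(\mathbf X_i,\varepsilon_i)$ is strictly stationary, and the coordinates of $\mathbf X_i$ are lagged responses or exogenous variables. An estimator of $m_\gamma$ is called oracally efficient if it is asymptotically equivalent to the univariate smoother one would use if $c$ and the other components were known.

Two-step estimators with this property were constructed by Linton [10], Horowitz and Mammen [8], and Wang and Yang [20], with a kernel smoother in the second step. Song and Yang [16] used splines in both steps, and their Theorem 1 gives the uniform equivalence at rate $n^{-2/5}/\log n$. Later work includes Ma [12] on two-step spline estimating equations for clustered data, Gregory, Mammen and Wahl [6] on sparse additive models, and Kim and Choi [9] on bands based on smooth backfitting. The last two treat independent observations and different estimators.

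The only proof of Song and Yang's theorem known to us is their own, which adapts that of [20]. It splits the pilot estimator into bias and noise, expands both in a specially centered basis, and compares empirical and theoretical inverse Gram matrices. It takes two propositions, fifteen lemmas, six of them referred to [19,20], and repeated use of a Bernstein inequality for mixing sequences.

We replace this analysis by the identity (9) below. The second step depends on the pilot error only through about $n^{1/5}$ linear functionals. Their theoretical versions have Riesz representers of bounded norm in the pilot space, and inserting these representers into the pilot normal equations leaves three terms, each bounded in a few lines. With so few functionals, fourth moments suffice and no exponential inequality is needed. The only result on mixing that the proof imports is the covariance inequality for bounded variables, and it imports none on splines.

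The ingredients have well-known sources. Sieve Riesz representers are used by Chen and Shen [4] and Chen and Christensen [3], and linearization uniformly over a family of functionals is developed for independent data by Belloni et al. [1]. The operator $T$ below is marginal integration [11,18]. Lemma A.3 is the standard least squares argument, as in Newey [13], and Proposition A.2 is an empirical form of the diagonal dominance argument for linear splines that goes back to Ciesielski [5]. Lemma A.1 is a crude inequality of Rosenthal or Fuk–Nagaev type; see [14,15] for much finer ones. Our contribution is the reduction of the theorem to these elementary facts.

Section 2 defines the estimator and states the theorem. Section 3 derives the identity and deduces the theorem from two propositions, which are proved in the Appendix. Section 4 shows that the definition in [16] must be amended when the predictors can leave the unit cube.

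## 2. The SBS estimator

Write $|\cdot|$ for the Euclidean norm, $Q=[0,1]^d$, and $W_i^*=1(\mathbf X_i\in Q)$. As in [16], the components are identified by

$$E\{m_\gamma(X_{i\gamma})W_i^*\}=0,\qquad 1\le\gamma\le d. \tag{2}$$

For integers $N^*$ and $N$, put $H=1/(N^*+1)$ and $h=1/(N+1)$. Divide $[0,1]$ into intervals of length $H$, and let $G^*$ be the space of functions $u_0+\sum_\gamma u_\gamma(x_\gamma)$ on $Q$ with each $u_\gamma$ constant on these intervals. Its dimension is $1+dN^*$. Let $G$ be the space of linear splines on $[0,1]$ spanned by

$$b_J(x)=(1-|x-Jh|/h)_+,\qquad 0\le J\le N+1.$$

These functions are nonnegative and sum to one.

The pilot estimator is

$$\hat m=\underset{u\in G^*}{\operatorname{argmin}}\sum_{i=1}^n\{Y_i-u(\mathbf X_i)\}^2W_i^*=\hat c+\sum_{\gamma=1}^d\hat m_\gamma,$$

with components centered by $\sum_i\hat m_\gamma(X_{i\gamma})W_i^*=0$. Since $G^*$ contains the constants, $\hat c=\sum_iY_iW_i^*/\sum_iW_i^*$. For $\mathbf X_i\in Q$, the pseudo-responses and oracle responses are

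$$\hat Y_{i\gamma}=Y_i-\hat c-\sum_{\beta\ne\gamma}\hat m_\beta(X_{i\beta}),\qquad Y_{i\gamma}=Y_i-c-\sum_{\beta\ne\gamma}m_\beta(X_{i\beta}).$$

The spline-backfitted spline (SBS) estimator and the oracle smoother are

$$\begin{aligned}
\hat m_{\gamma,\mathrm{SBS}}&=\underset{\varphi\in G}{\operatorname{argmin}}\sum_{i=1}^n\{\hat Y_{i\gamma}-\varphi(X_{i\gamma})\}^2W_i^*,\\
\tilde m_{\gamma,\mathrm S}&=\underset{\varphi\in G}{\operatorname{argmin}}\sum_{i=1}^n\{Y_{i\gamma}-\varphi(X_{i\gamma})\}^2W_i^*.
\end{aligned}\tag{3}$$

We work under the following assumptions.

**(A1)** Each $m_\gamma$ is Lipschitz on $[0,1]$.

**(A2)** The strong mixing coefficients of $\mathbf Z_i=(\mathbf X_i,\varepsilon_i)$ satisfy $\alpha(k)\le K_0e^{-\lambda_0k}$ for some $K_0,\lambda_0>0$. Here $\alpha(k)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $t$, $A\in\sigma(\mathbf Z_i,i\le t)$ and $B\in\sigma(\mathbf Z_i,i\ge t+k)$.

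**(A3)** $E(\varepsilon_i\mid\mathbf X_i)=0$ and $E(|\varepsilon_i|^{2+\delta}\mid\mathbf X_i)\le M_\delta$ for some $\delta>0$ and $M_\delta<\infty$.

**(A4)** $\mathbf X_i$ has a density $f$ whose restriction to $Q$ is continuous and satisfies $0<c_f\le f\le C_f$.

**(A5)** $N\asymp n^{1/5}$, $N^*=n^{2/5+o(1)}$, and $n^{2/5}\log n=O(N^*)$.

**Remark 1.** These conditions follow from (A1)–(A5) of [16], which require in addition twice continuously differentiable components, $\delta>1/2$, and a continuous positive conditional variance. Our (A5) covers both $N^*\asymp n^{2/5}\log n$ and the wider range in Remark 1 of [16].

**Remark 2.** If $\Pr(\mathbf X_i\in Q)=1$, all weights equal one and (3) gives exactly the estimators of [16]. Otherwise the definitions differ. In [16], $\hat c$ is the mean of all responses, the centering sums are divided by $n$ rather than $\sum_iW_i^*$, and both fits in (3) use the weight $W_{i\gamma}=1(0\le X_{i\gamma}\le1)$. Section 4 shows that the theorem is then false. The terms actually estimated in [16], in its equations (22) and (23), carry the weight $W_i^*$ used here.

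**Theorem 1.** *Under (1), (2) and Assumptions (A1)–(A5), the estimators in (3) are uniquely defined with probability tending to one, and for each $1\le\gamma\le d$,*

$$\sup_{x\in[0,1]}\left|\hat m_{\gamma,\mathrm{SBS}}(x)-\tilde m_{\gamma,\mathrm S}(x)\right|=O_p(H)=O_p\left(n^{-2/5}(\log n)^{-1}\right).$$

**Remark 3.** Theorem 1 transfers confidence bands from the oracle smoother to the SBS estimator. Let $v_n$ be positive, possibly random, functions with $\sup_x1/v_n(x)=O_p(n^{2/5})$. Replacing $\tilde m_{\gamma,\mathrm S}$ by $\hat m_{\gamma,\mathrm{SBS}}$ changes the statistic

$$(\log n)^{1/2}\sup_x|\tilde m_{\gamma,\mathrm S}(x)-m_\gamma(x)|/v_n(x)$$

by $O_p\{(\log n)^{-1/2}\}$. Any limit law that it has after centering is therefore preserved. The univariate band itself, which [16] quotes from other work for its Theorem 2, is not treated here.

## 3. Decomposition

For a scalar or vector function $\phi$, define

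$$P_n\phi=n^{-1}\sum_{i=1}^n\phi(\mathbf Z_i)W_i^*,\qquad P\phi=E\{\phi(\mathbf Z_1)W_1^*\},\qquad\|\phi\|^2=P|\phi|^2.$$

By (A4), $(u,v)\mapsto P(uv)$ is an inner product on $G^*$. The letter $C$ denotes constants independent of $n$ and $J$, and $\ell_n=n^{-1/2}\log n$. By symmetry we take $\gamma=1$. Functions in $G$ are regarded as functions of $x_1$, and $k_J=b_J(x_1)/h$.

Put

$$\Delta=\hat m-m,\qquad\rho=\hat c-c+\sum_{\beta\ge2}(\hat m_\beta-m_\beta),$$

so that $Y_{i1}-\hat Y_{i1}=\rho(\mathbf X_i)$. The normal equations of the two steps give

$$P_n(u\Delta)=P_n(u\varepsilon),\qquad u\in G^*, \tag{4}$$

$$P_n\{k_J(\tilde m_{1,\mathrm S}-\hat m_{1,\mathrm{SBS}})\}=P_n(k_J\rho),\qquad0\le J\le N+1. \tag{5}$$

We must bound the right side of (5). To extract $\rho$ from $\Delta$, let $Tu=\int_0^1u(\mathbf x)\,dx_1$. Then

$$T\Delta=\rho+\kappa,\qquad\kappa=\int_0^1(\hat m_1-m_1)\,dx_1. \tag{6}$$

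Let $r_J\in G^*$ be the Riesz representer of the linear functional $u\mapsto P(k_JTu)$ on $G^*$. It is nonrandom. With the notation

$$R_Ju=k_J\,Tu-r_Ju, \tag{7}$$

its defining property is

$$P(R_Ju)=0,\qquad u\in G^*. \tag{8}$$

Next, let $g\in G^*$ be obtained from $m$ by replacing each $m_\gamma$, on each interval of length $H$, by its value at the left endpoint. By (A1), $\sup_Q|g-m|\le CH$. Let $\mathbf e$ be the column vector formed by an orthonormal basis of $G^*$, and write $\hat m-g=\mathbf a^T\mathbf e$.

By (7), $k_JT\Delta=r_J\Delta+R_J\Delta$. Apply $P_n$, use (4) with $u=r_J$ in the first term, and use $\Delta=(g-m)+\mathbf a^T\mathbf e$ and (8) in the second. This yields

$$P_n(k_JT\Delta)=P_n(r_J\varepsilon)+P_n\{R_J(g-m)\}+\mathbf a^T(P_n-P)(R_J\mathbf e). \tag{9}$$

The first term is a centered average of a fixed function, the second is an approximation error, and the third is a product of two small factors. Proposition A.1 bounds them and gives

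$$\max_J|P_n(k_JT\Delta)|=O_p(H),\qquad\max_JP_nk_J=O_p(1). \tag{10}$$

Proposition A.2 shows that, with probability tending to one,

$$\sup_{[0,1]}|\varphi|\le C\max_J|P_n(k_J\varphi)|\quad\text{for all }\varphi\in G. \tag{11}$$

**Proof of Theorem 1.** Uniqueness follows from Lemma A.3 for the pilot and from (11) for the second step.

We first bound $\kappa$. Since $\rho=\Delta-\hat m_1+m_1$ and $P_n\hat m_1=0$, equation (4) with $u=1$ gives $P_n\rho=P_n\varepsilon+P_nm_1$. This is $O_p(\ell_n)=o_p(H)$ by (2) and Lemma A.1. As $h\sum_Jk_J=1$ and $h(N+2)\le2$, equations (6) and (10) give

$$\kappa\,P_n1=h\sum_JP_n(k_JT\Delta)-P_n\rho=O_p(H).$$

By Lemma A.1, $P_n1\to P1\ge c_f$ in probability, so $\kappa=O_p(H)$.

Using (6) and (10) again, $\max_J|P_n(k_J\rho)|=O_p(H)$. The theorem now follows from (5) and (11). □

## 4. An example

The following example shows that the amendment in Remark 2 is needed for every design with mass outside $Q$.

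Take any process $(\mathbf X_i,\varepsilon_i)$ satisfying the assumptions of [16] with $\Pr(X_{i\gamma}\notin[0,1])>0$ for some $\gamma$. Let $\phi$ be smooth, bounded, zero on $[0,1]$ and positive elsewhere. Consider the two models

$$Y_i=\varepsilon_i\qquad\text{and}\qquad Y_i=\phi(X_{i\gamma})+\varepsilon_i.$$

Both satisfy (2) and all assumptions of [16]. Compute the estimators as printed there, with $\hat c=n^{-1}\sum_iY_i$ and second-step weights $W_{i\gamma}$.

The responses in the two models differ only when $W_{i\gamma}=0$, and then $W_i^*=0$ too. Hence the pilot components and the oracle smoother of $m_\gamma$ are the same in both models. However, $\hat c$ is larger in the second model by $n^{-1}\sum_i\phi(X_{i\gamma})$. Every pseudo-response with $W_{i\gamma}=1$ is lowered by this constant, and so is the SBS estimator, because $G$ contains the constants.

By the ergodic theorem the constant tends to $E\phi(X_{1\gamma})>0$. In at least one of the two models, therefore, the difference between the printed SBS estimator and the oracle smoother does not tend to zero in probability.

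## Appendix

Throughout, (A1)–(A5) hold and $n$ is large. Put $p=\min(2+\delta,4)$ and $w_J=k_J+|r_J|$. Since $p>2$, Assumption (A5) gives

$$N^{1/p}\ell_n=Hn^{-\eta+o(1)},\qquad\ell_nh^{-1/2}H^{-1}=n^{o(1)},\qquad\text{where }\eta=\frac1{10}-\frac1{5p}>0. \tag{A.1}$$

It also gives $h^{-1}\le CH^{-1/2}$, $\ell_n/H\to0$ and $N^{1/p}h^{-1/2}\ell_n\to0$.

All stochastic bounds come from Lemma A.1. We apply it only with $s\ge1$ and to functions bounded by $C/H=o(\sqrt n)$, so its supremum condition always holds.

### A.1. Propositions

**Proposition A.1.** *Under (A1)–(A5), the bounds (10) hold.*

**Proof.** By Lemma A.2, and Lemma A.1 with $s=Ch^{-1/2}$,

$$\max_JP_nw_J\le C+O_p(N^{1/p}h^{-1/2}\ell_n)=O_p(1).$$

This proves the second bound in (10). For the first, we take the three terms of (9) in turn.

Since $\|r_J\|\le C$ and $P(r_J\varepsilon)=0$, Lemma A.1 and (A.1) give

$$\max_J|P_n(r_J\varepsilon)|=O_p(N^{1/p}\ell_n)=o_p(H).$$

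Since $|R_J(g-m)|\le CHw_J$,

$$\max_J|P_n\{R_J(g-m)\}|\le CH\max_JP_nw_J=O_p(H).$$

Finally, $|R_J\mathbf e|\le CH^{-1/2}w_J$ by Lemma A.2, so Lemma A.1 applies to $R_J\mathbf e$ with $s=C(hH)^{-1/2}$. Together with Lemma A.3 and (A.1), this gives

$$\max_J|\mathbf a^T(P_n-P)(R_J\mathbf e)|=O_p(H^{-1/2}\ell_n)\,O_p\{N^{1/p}(hH)^{-1/2}\ell_n\}=O_p(Hn^{-\eta+o(1)}),$$

which is $o_p(H)$. □

**Proposition A.2.** *Under (A1)–(A5), inequality (11) holds with probability tending to one.*

**Proof.** Write $\varphi=\sum_K\theta_Kb_K$ and choose $J$ with $|\theta_J|$ maximal, so that $|\theta_J|=\sup|\varphi|$. Since $\sum_{K\ne J}b_K=1-b_J$,

$$|P_n(k_J\varphi)|\ge|\theta_J|\,P_n\{k_J(2b_J-1)\}.$$

The integral $\int_0^1k_J(2b_J-1)\,dx_1$ equals $1/6$ for $J=0,N+1$ and $1/3$ otherwise. The function $x_1\mapsto\int_{[0,1]^{d-1}}f\,dx_2\cdots dx_d$ is uniformly continuous on $[0,1]$ and at least $c_f$. As $k_J$ has integral at most one and is supported within $h$ of $Jh$,

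$$P\{k_J(2b_J-1)\}\ge c_f/6-o(1)\quad\text{uniformly in }J.$$

By Lemma A.1 with $s=Ch^{-1/2}$, replacing $P$ by $P_n$ changes the left side by $o_p(1)$, uniformly in $J$. Thus (11) holds with constant $12/c_f$. □

### A.2. Preliminaries

**Lemma A.1.** *Assume (A2) and (A3). For each $n$, let $\psi_1,\dots,\psi_M:Q\to\mathbb R^D$ be nonrandom measurable functions, where $M,D\le n$. Suppose that $s=s_n>0$ satisfies $\|\psi_j\|\le s$ and $\sup_Q|\psi_j|\le s\sqrt n$ for all $j$. Then, both for $\xi=1$ and for $\xi=\varepsilon$,*

$$\max_{1\le j\le M}|(P_n-P)(\psi_j\xi)|=O_p(M^{1/p}s\,\ell_n).$$

The proof is in Section A.3.

**Lemma A.2.** *Under (A4) and (A5), the functions $|\mathbf e|$, $|T\mathbf e|$ and $w_J$ are bounded on $Q$ by $CH^{-1/2}$, and*

$$\|r_J\|\le C,\qquad Pw_J\le C,\qquad\|w_J\|\le Ch^{-1/2}.$$

**Proof.** Write $u\in G^*$ as $u_0+\sum_\beta u_\beta(x_\beta)$ with $\int_0^1u_\beta=0$. The $d+1$ summands are orthogonal for Lebesgue measure on $Q$, and $H\sup u_\beta^2\le\int_0^1u_\beta^2$. Hence

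$$\sup_Qu^2\le\frac{d+1}H\int_Qu^2\le\frac{d+1}{c_fH}\|u\|^2. \tag{A.2}$$

Taking $u=\mathbf v^T\mathbf e$ over unit vectors $\mathbf v$ bounds $|\mathbf e|$, and averaging over $x_1$ bounds $|T\mathbf e|$.

Since $Tr_J$ does not depend on $x_1$ and $\int_0^1k_J\,dx_1\le1$, equation (8) gives

$$\|r_J\|^2=P(k_JTr_J)\le C_f\int_Q|r_J|\le C_fc_f^{-1/2}\|r_J\|.$$

So $P|r_J|\le\|r_J\|\le C$, and $\sup_Q|r_J|\le CH^{-1/2}$ by (A.2). The claims about $w_J$ follow because $Pk_J\le C_f$ and $0\le k_J\le h^{-1}\le CH^{-1/2}$. □

**Lemma A.3.** *Under (A1)–(A5), the pilot $\hat m$ is unique with probability tending to one, and $|\mathbf a|=O_p(H^{-1/2}\ell_n)$.*

**Proof.** Regard $\mathbf e\mathbf e^T$ as a vector with $(1+dN^*)^2\le n$ entries and norm $|\mathbf e|^2\le C/H$. Lemma A.1 with $M=1$ gives

$$|P_n(\mathbf e\mathbf e^T)-\mathbf I|=O_p(\ell_n/H)=o_p(1).$$

So, with probability tending to one, $\|u\|^2/2\le P_nu^2\le2\|u\|^2$ for all $u\in G^*$, and $\hat m$ is unique. On this event take $u=\hat m-g$ in (4). Since $\|u\|=|\mathbf a|$, the Cauchy–Schwarz inequality gives

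$$|\mathbf a|^2/2\le P_nu^2=P_n(u\varepsilon)+P_n\{u(m-g)\}\le|\mathbf a|\,\{|P_n(\mathbf e\varepsilon)|+CH\}.$$

By Lemma A.1, $|P_n(\mathbf e\varepsilon)|=O_p(H^{-1/2}\ell_n)$, and $H=o(H^{-1/2}\ell_n)$ by (A5). □

### A.3. Proof of Lemma A.1

We use Ibragimov's covariance inequality [7, Theorem A.5]. If $A$ and $B$ are bounded real variables, measurable with respect to $\sigma(\mathbf Z_i,i\le k)$ and $\sigma(\mathbf Z_i,i\ge k+q)$ respectively, then

$$|\operatorname{Cov}(A,B)|\le4\alpha(q)\,\|A\|_\infty\|B\|_\infty. \tag{A.3}$$

By scaling, assume $s=1$. Fix $j$ and put $U_i=\psi_j(\mathbf X_i)\xi_iW_i^*$. By (A3) and the bounds on $\psi_j$,

$$E|U_i|^2\le C,\qquad E|U_i|^p\le Cn^{p/2-1}.$$

For $t\ge1$, let $\tau=t\sqrt n$, $U_i'=U_i1(|U_i|\le\tau)$ and $V_i=U_i'-EU_i'$. With constants independent of $j$ and $t$,

$$\Pr(U_i\ne U_i'\text{ for some }i\le n)\le Ct^{-p},\qquad n|EU_1-EU_1'|\le Cn/\tau\le C\tau. \tag{A.4}$$

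Moreover,

$$|V_i|\le2\tau,\qquad nE|V_i|^2\le C\tau^2t^{-2},\qquad nE|V_i|^4\le16n\tau^{4-p}E|U_i|^p\le C\tau^4t^{-p}.$$

Let $q=\lceil8\lambda_0^{-1}\log n\rceil$, so that $\alpha(q)\le K_0n^{-8}$. Let $S$ be the sum of the $V_i$ over the indices $i\le n$ in one residue class modulo $q$. Then $E|S|^4$ is a sum of at most $n^4$ terms $E\{(V_{i_1}^TV_{i_2})(V_{i_3}^TV_{i_4})\}$, in which distinct indices are at least $q$ apart. These terms are of three kinds.

1. *All four indices agree.* Such terms contribute at most $nE|V_1|^4$.

2. *The indices form two distinct pairs.* There are at most $3n^2$ such terms. By Cauchy–Schwarz and (A.3), each is at most $(E|V_1|^2)^2+4\alpha(q)(2\tau)^4$.

3. *Some index $i$ occurs exactly once.* In coordinates, the term is a sum of $D^2$ expectations $E(AvB)$. Here $v$ is a coordinate of $V_i$, and $A$ and $B$ are the products, possibly empty, of the factors with earlier and later indices. Since $Ev=0$,
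$$E(AvB)=\operatorname{Cov}(A,vB)+EA\cdot\operatorname{Cov}(v,B),$$
which by (A.3) is at most $8\alpha(q)(2\tau)^4$ in absolute value.

As $p\le4$ and $D\le n$, it follows that

$$E|S|^4\le nE|V_1|^4+3(nE|V_1|^2)^2+128n^4D^2\alpha(q)\tau^4\le C\tau^4(t^{-p}+n^{-2}).$$

Minkowski's inequality over the $q$ classes, followed by Markov's inequality, gives

$$\Pr\Big(\Big|\sum_{i=1}^nV_i\Big|>q\tau\Big)\le C(t^{-p}+n^{-2}).$$

Combining this with (A.4),

$$\Pr\left\{|(P_n-P)(\psi_j\xi)|>(q+C)\,t\,n^{-1/2}\right\}\le C(t^{-p}+n^{-2}).$$

Take $t=LM^{1/p}$ with $L\ge1$ and sum over $j\le M\le n$. The total probability is at most $C(L^{-p}+n^{-1})$. Since $q=O(\log n)$ and $L$ is arbitrary, the lemma follows. □
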